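\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\LP}[1]{(\mathrm{LP}_{#1})}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Support Recovery of Positive Measures\\ for Every Low-Pass Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deconvolution of positive measures on $\RR$ or $\TT$ by the BLASSO with a nonnegativity constraint. Denoyelle, Duval and Peyr\'e showed that $N$ arbitrarily close spikes are recovered provided that a certain function, attached to the filter and to $N$, is non-degenerate. We prove that this condition holds for every $N$ and every smooth enough filter with a non-increasing power spectrum $S$ (passing at least $2N+1$ frequencies on $\TT$). It suffices that $S(\xi)/|\xi|$ decrease, and the exponent of $|\xi|$ is optimal. For these filters we then describe the regularization path of any positive source of small diameter, atomic or not. Once the regularization parameter dominates the noise, the solution never has more spikes than the source, its spikes appear one by one at explicit thresholds, and it follows the Gauss quadrature rules of the source. In particular, the number of spikes of each individual source is found at the best possible noise level, up to a constant.
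\end{abstract}

\section{Introduction}

\subsection{Super-Resolution of Positive Sources}

An imaging device attenuates high frequencies, so that point sources closer than the Rayleigh length merge into a single blob. When the sources are positive, convex programming can sometimes separate them nonetheless. This article asks for which devices it does.

Let $X$ be $\RR$ or $\TT=\RR/2\pi\ZZ$, let $\Hh$ be the real space $L^2(X)$, and let $\tilde\varphi\in\Hh$ be a nonzero filter. We set
\[
\varphi(x)=\tilde\varphi(\cdot-x),\qquad \Phi m=\int_X\varphi(x)\dd m(x),\qquad (\Phi^*p)(x)=\langle\varphi(x),p\rangle .
\]
We observe $y=\Phi m_0+w$, where $m_0$ is a finite positive measure carried by a short interval and $w\in\Hh$ is a noise. The goal is to find how many spikes $m_0$ has and where they are.

\subsection{The BLASSO and its Certificates}

\paragraph{BLASSO.} The BLASSO \cite{dCG,BP,CFG} is the grid-free version of $\ell^1$ regularization. Since the source is known to be positive, we use it with a nonnegativity constraint, as in \cite{Duval}:
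\begin{equation}\tag{$\Pp_\lambda(y)$}
\min_{m\ge0}\ \tfrac12\|\Phi m-y\|^2+\lambda\, m(X),\qquad\lambda>0 .
\end{equation}
Solutions exist by weak-$*$ compactness.

\paragraph{Certificates.} A measure $m\ge0$ is a solution if and only if its residual $p=(y-\Phi m)/\lambda$ satisfies
\begin{equation}\label{eq-opt}
\Phi^*p\le1\ \text{ on }X,\qquad \Phi^*p=1\ \text{ on the support of }m .
\end{equation}
The function $\Phi^*p$ is called the certificate. For a tight cluster of $N$ spikes at low noise, the natural candidate for it is a function $\eta_N$ which depends only on the filter and on $N$ (it is denoted by $\eta_W$ in \cite{DDP}). Support recovery hinges on whether $\eta_N$ stays below $1$.

\subsection{Previous Works}

\paragraph{Support recovery.} Duval and Peyr\'e \cite{DP} reduced the stability of the support to the non-degeneracy of a certificate. For $N$ positive spikes at mutual distances of order $t\to0$, Denoyelle, Duval and Peyr\'e \cite{DDP} proved that the BLASSO returns exactly $N$ spikes, with errors $O(\lambda/t^{2N-1})$, when $\|w\|/\lambda$ and $\lambda/t^{2N-1}$ are small. Their theorem assumes that $\eta_N$ is non-degenerate, and its constants depend on the amplitudes and on the shape of the cluster. Poon and Peyr\'e \cite{PP} obtained a conditional result of the same kind for pairs of spikes in the plane.

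\paragraph{Non-degeneracy.} For convolutions, the local part of the hypothesis, $\eta_N^{(2N)}(0)<0$, is proved in \cite[Proposition 5]{DDP}. The global part is proved there for the Gaussian filter, by a closed formula. For other filters, \cite{DDP} reports numerical evidence: the hypothesis holds for many low-pass filters, and fails for some spectra that grow with the frequency. Later verifications rely on closed formulas or on Chebyshev systems. They cover Gaussian and Laplace kernels \cite{Duval,SFW}, in the line of \cite{SRR}, and the ideal low-pass filter when $N$ equals the cutoff frequency \cite[Theorem 1]{PP}. The other values of $N$ are stated as an open problem in \cite{PP}. The translates of a general filter do not form a Chebyshev system, and we know of no published criterion that can be read on the spectrum.

\paragraph{Resolution limits.} Stability bounds for positive sources, without control of the number of spikes, are given in \cite{MC}. The critical noise level is of order $t^{2N-1}$ for locating $N$ spikes \cite{BGY,LHA}, and of order $t^{2N-2}$ for counting them \cite{LHA}. In \cite{LHA} these limits are reached by $\ell^0$ minimization. Moment matrices and Gauss quadrature are classical tools for the related problem of mixture estimation \cite{Lindsay,WY}.

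\subsection{Contributions}

\paragraph{Main results.} Theorem~\ref{thm-nondeg} removes the non-degeneracy hypothesis for all filters whose spectrum $S$ is such that $S(\xi)/|\xi|$ decreases. Theorem~\ref{thm-sharp} shows that no larger power of $|\xi|$ is admissible.

Having non-degeneracy at all orders allows us to leave the low noise regime. Theorem~\ref{thm-main} gives the number of spikes of the solution along the regularization path, uniformly over all positive sources of small diameter. It assumes nothing about the amplitudes or the mutual distances of the spikes.

\paragraph{Extensions and limitations.} Theorem~\ref{thm-nondeg} also yields non-degeneracy for pairs of spikes in the plane under radial low-pass filters, such as the Airy pattern (Proposition~\ref{prop-pair}). We use non-degeneracy in the one-sided form of \cite{Duval,PP}, which is the one that governs $\Pp_\lambda(y)$. Dropping the constraint $m\ge0$, as in \cite{DDP}, requires in addition that $\eta_N>-1$, and we do not prove this (see Remark~\ref{rem-signed}). The admissible diameter and noise ratio in Theorem~\ref{thm-main} come from a compactness argument and are not explicit.

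\paragraph{Roadmap.} Section~\ref{sec-results} states the results and assembles the proof of Theorem~\ref{thm-main}. Section~\ref{sec-nondeg} proves Theorem~\ref{thm-nondeg}. Sections~\ref{sec-candidate} and~\ref{sec-conv} supply the other ingredients of Theorem~\ref{thm-main}. The remaining proofs are in the appendix.

\subsection{Notations}

\paragraph{Filters.} We write $\varphi_\ell=\varphi^{(\ell)}(0)$ and
\[
K(x)=\langle\varphi(x),\varphi(0)\rangle=\int e^{\imath x\xi}S(\xi)\dd\xi .
\]
The power spectrum $S$ is an even function, proportional to the squared modulus of the Fourier transform of $\tilde\varphi$. When $X=\TT$, integrals in $\xi$ are sums over $\ZZ$, and a neighborhood of $0$ is identified with an interval. We denote by $\Pi_n$ the monic orthogonal polynomials for the weight $S$.

\paragraph{Interpolation.} Let $Z=(z_1,\dots,z_n)$ be a list of points, with repetitions allowed. We denote by $\Dd_Z$ the $n$-dimensional real space spanned by the functionals $f\mapsto f^{(\ell)}(z)$, where $\ell$ is smaller than the multiplicity of $z$ in $Z$. A function \emph{vanishes on} $Z$ if it is annihilated by $\Dd_Z$. With $W_\ell(x)=\prod_{j\le\ell}(x-z_j)$, Newton's formula reads
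\begin{equation}\label{eq-newton}
f(x)=\sum_{\ell=0}^{n-1}f[z_1,\dots,z_{\ell+1}]\,W_\ell(x)+f[Z,x]\,W_n(x).
\end{equation}
The divided difference $f[z_1,\dots,z_{\ell+1}]$ is an average of $f^{(\ell)}/\ell!$ over the convex hull of the nodes. Both facts hold for $\Hh$-valued functions.

\paragraph{Gauss quadrature.} We use the following classical facts \cite[Chapter I]{Chihara}. Let $\Ll$ be a linear form on polynomials such that $\Ll(P^2)>0$ for all $P\ne0$ of degree less than $k$. A unique monic polynomial $Q$ of degree $k$ minimizes $\Ll(Q^2)$. Its roots are real and simple, and they carry a positive measure which agrees with $\Ll$ up to degree $2k-1$. This measure is the $k$-point Gauss rule of $\Ll$. Its nodes and weights are smooth functions of $\Ll(1),\dots,\Ll(x^{2k-1})$. If $\Ll$ is a positive measure, the nodes lie in the convex hull of its support.

For a compactly supported measure $m_0\ge0$ we set
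\[
h_k(m_0)=\min\Big\{\int P^2\dd m_0\ ;\ P\text{ monic of degree }k\Big\}.
\]
Thus $h_0$ is the total mass, and $h_k(m_0)=0$ if and only if $m_0$ is a sum of at most $k$ spikes.

\section{Support Recovery below the Rayleigh Length}\label{sec-results}

\subsection{Low-Pass Hypothesis}

\begin{defn}
Let $N\ge1$. We say that $\LP{N}$ holds if
\begin{itemize}
\item[(a)] $\int\xi^{4N+2}S(\xi)\dd\xi<\infty$ and, when $X=\TT$, $S(\xi)>0$ for $|\xi|\le N$;
\item[(b)] on the positive frequencies, $\omega(\xi)=S(\xi)/\xi$ is non-increasing, and it is strictly decreasing on the set where it is positive.
\end{itemize}
\end{defn}

Condition (b) holds whenever $S$ is non-increasing in $|\xi|$. This includes the ideal low-pass filter, the Fej\'er, Gaussian and Cauchy filters, and the line spread function of a circular aperture.

Condition (a) corresponds to the smoothness and injectivity assumptions of \cite{DDP}. It makes $\varphi$ of class $C^{2N+1}$ with bounded derivatives, and $K$ of class $C^{4N+2}$. It also makes $\varphi_0,\dots,\varphi_{2N}$ linearly independent, because no nonzero polynomial of degree at most $2N$ vanishes on the support of $S$. Note that $\LP{N}$ implies $\LP{k}$ for $k\le N$, and that on $\RR$ every function $\Phi^*p$ tends to $0$ at infinity.

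\subsection{Vanishing Derivatives Precertificates}

Following \cite{DDP}, for $1\le k\le N$ we let $p_k$ be the element of least norm in $\Hh$ such that $\eta_k=\Phi^*p_k$ satisfies
\[
\eta_k(0)=1,\qquad\eta_k'(0)=\dots=\eta_k^{(2k-1)}(0)=0 .
\]
We also set $p_0=0$ and $\eta_0=0$. The vector $p_k$ is the only solution of these constraints of the form $\sum_{\ell<2k}\beta_{k,\ell}\,\varphi_\ell/\ell!$. Hence
\[
\eta_k(x)=\int B_k(\xi)e^{\imath x\xi}S(\xi)\dd\xi,\qquad B_k(\xi)=\sum_{\ell<2k}\beta_{k,\ell}\frac{(-\imath\xi)^\ell}{\ell!},
\]
and the constraints say that $\int B_kP\,S\dd\xi=P(0)$ whenever $\deg P<2k$. It follows that
\[
B_k=\sum_{n<2k}\frac{\Pi_n(0)\,\Pi_n}{\int\Pi_n^2S\dd\xi}.
\]
The polynomial $\Pi_n$ has the parity of $n$, and its roots are real and simple. Therefore $\beta_{k,\ell}=0$ for odd $\ell$, and the last nonzero coefficient is
\begin{equation}\label{eq-kappa}
\kappa_k:=\beta_{k,2k-2}=\frac{(2k-2)!\,|\Pi_{2k-2}(0)|}{\int\Pi_{2k-2}^2S\dd\xi}>0 .
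\end{equation}

\begin{thm}[Non-degeneracy]\label{thm-nondeg}
If $\LP{N}$ holds, then
\[
\eta_N(x)<1\quad\text{for all }x\in X\setminus\{0\},\qquad\text{and}\qquad\eta_N^{(2N)}(0)<0 .
\]
\end{thm}

The proof is given in Section~\ref{sec-nondeg}. The theorem has the following consequence for the limit precertificate of a pair of spikes in the plane, whose non-degeneracy is assumed in \cite{PP}. The proof is in Appendix~\ref{app-pair}.

\begin{prop}\label{prop-pair}
Consider a nonzero filter on $\RR^2$ whose spectrum is radial and non-increasing, with $\int|\xi|^{10}S\dd\xi<\infty$. Let $\eta=\Phi^*p$, where $p$ has least norm under the constraints that $\eta(0)=1$ and that $\partial_1\eta$, $\partial_1^2\eta$, $\partial_1^3\eta$, $\partial_2\eta$, $\partial_1\partial_2\eta$ vanish at $0$. Then $\eta<1$ on $\RR^2\setminus\{0\}$, and
\[
\partial_1^4\eta(0)<0,\qquad\partial_2^2\eta(0)<0,\qquad\partial_1^2\partial_2\eta(0)=0 .
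\]
\end{prop}

\subsection{Main Recovery Theorem}\label{sec-main}

For $1\le j\le N$ we define the threshold
\[
\lambda_j(m_0)=h_{j-1}(m_0)/\kappa_j .
\]
Its numerator depends only on the source, and its denominator only on the filter.

\begin{thm}[Regularization path]\label{thm-main}
Assume $\LP{N}$ and let $\eps\in(0,1)$. There exist $r,C>0$, depending only on the filter, $N$ and $\eps$, with the following property. Let $m_0\ge0$ be any finite measure supported in $[-r,r]$, and let $\lambda>0$ and $w\in\Hh$ satisfy
\begin{equation}\label{eq-regime}
\|w\|+h_N(m_0)\le r\lambda .
\end{equation}
Then
\begin{itemize}
\item[(i)] $\Pp_\lambda(\Phi m_0+w)$ has a unique solution $m$, made of at most $N$ spikes, all in $[-\eps,\eps]$;
\item[(ii)] for $1\le j\le N$, the solution has at least $j$ spikes if $\lambda\le(1-\eps)\lambda_j(m_0)$, and fewer than $j$ spikes if $\lambda\ge(1+\eps)\lambda_j(m_0)$;
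\item[(iii)] $\big|\int x^\ell\dd(m-m_0)\big|\le C\lambda$ for $0\le\ell\le2N$.
\end{itemize}
\end{thm}

Suppose that $m_0$ has at most $N$ spikes. Then \eqref{eq-regime} reduces to $\lambda\ge\|w\|/r$, and for all such $\lambda$ the solution has no more spikes than $m_0$. If $m_0=\sum_{i=1}^Na_i\delta_{x_i}$ has exactly $N$ spikes, Lagrange interpolation and the Cauchy--Schwarz inequality give the value at which the last one appears:
\[
\lambda_N(m_0)=\frac1{\kappa_N}\Big(\sum_{i=1}^N\frac1{a_i\prod_{j\ne i}(x_i-x_j)^2}\Big)^{-1}.
\]
In the scaling regime of \cite{DDP} we obtain the following statement.

\begin{cor}\label{cor-gauss}
In the setting of Theorem~\ref{thm-main}, let $\rho\ge0$ have a compact support with at least $N$ points, and let $(a_0,z_0)$ be the weights and nodes of its $N$-point Gauss rule. Let $m_0$ be the image of $\rho$ under $x\mapsto tx$, with $t$ small, and assume $\|w\|+t^{2N}h_N(\rho)\le r\lambda$. If $\lambda\le(1-\eps)t^{2N-2}\lambda_N(\rho)$, the solution has exactly $N$ spikes, $m=\sum_ia_i\delta_{tz_i}$. If moreover $\lambda/t^{2N-1}$ is small enough, then
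\[
|(a,z)-(a_0,z_0)|=O\big(\lambda/t^{2N-1}\big).
\]
\end{cor}

\begin{proof}
We have $h_k(m_0)=t^{2k}h_k(\rho)$, which gives the first claim. By (iii), the first $2N$ moments of $\sum_ia_i\delta_{z_i}$ and of $\rho$ differ by $O(\lambda/t^{2N-1})$. A measure with $N$ spikes is its own Gauss rule, and that rule depends smoothly on these moments.
\end{proof}

When $\rho$ has $N$ spikes, this is the error bound of \cite[Theorem 2]{DDP}, obtained here for $\Pp_\lambda(y)$ without any assumption on $\eta_N$. When $\rho$ is an extended source, it identifies the spikes that the BLASSO returns.

The proof of Theorem~\ref{thm-main} has three steps. The idea is that, as $\lambda$ decreases, the residual travels along the polygonal line with vertices $p_0,p_1,\dots,p_N$, and a new spike appears at each of $p_1,\dots,p_N$. We write
\[
p_{k,\tau}=(1-\tau)p_k+\tau p_{k+1}\quad(0\le k<N,\ 0\le\tau\le1),\qquad p_{N,0}=p_N .
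\]

\paragraph{Step 1 (reduction to a sequence).} By homogeneity we take $\lambda=1$. Set $C=1+\max_{k,\ell}|\beta_{k,\ell}|$. If the theorem were false, there would be a sequence of counterexamples $(r,m_0,w)$ with $r\to0$. We omit its index. In the rest of this proof and in Sections~\ref{sec-candidate} and~\ref{sec-conv}, limits are taken along this sequence, and assertions are meant for all large indices.

After extraction, $h_\ell(m_0)\to\bar h_\ell\in[0,\infty]$ for $0\le\ell\le N$, with $\bar h_N=0$. Since $h_{\ell+1}\le r^2h_\ell$,
\begin{equation}\label{eq-cascade}
\bar h_{\ell+1}>0\quad\Longrightarrow\quad\bar h_\ell=\infty .
\end{equation}
Let $k$ be the largest index in $\{1,\dots,N\}$ with $\bar h_{k-1}>\kappa_k$, or $k=0$ if there is none. Let $\tau=\bar h_k/\kappa_{k+1}\in[0,1]$ if $k<N$, and $\tau=0$ if $k=N$. Write $p_{k,\tau}=\sum_\ell\beta_\ell\,\varphi_\ell/\ell!$. Then $\beta_\ell=0$ for odd $\ell$ and for $\ell>2k$, and
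\begin{equation}\label{eq-beta}
\beta_{2k}=\bar h_k,\qquad \bar h_{k-1}>\max(0,\beta_{2k-2})\ \text{ if }k\ge1,\qquad\bar h_\ell=\infty\ \text{ for }\ell<k-1 .
\end{equation}
For the middle inequality, note that $\beta_{2k-2}=\kappa_k$ if $\tau=0$, while $\bar h_{k-1}=\infty$ by \eqref{eq-cascade} if $\tau>0$.

\paragraph{Step 2 (Section~\ref{sec-candidate}).} We build a positive measure $\tilde m$ with $k$ spikes such that $\Phi(m_0-\tilde m)\to p_{k,\tau}$. It is the Gauss rule of a suitable perturbation of $m_0$.

\paragraph{Step 3 (Section~\ref{sec-conv}).} Using Theorem~\ref{thm-nondeg}, we show that $\tilde m$ solves the BLASSO for data close to $y$. Since the residual is a nonexpansive function of the data, the true residual converges to $p_{k,\tau}$.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By Proposition~\ref{prop-conv}, all solutions have the same residual $p$, and $p\to p_{k,\tau}$. Recall that $p_{k,1}=p_{k+1,0}$. By Lemma~\ref{lem-stab}, the set $\{\Phi^*p=1\}$ shrinks to $0$, and it has at most $k$ points if $\tau<1$ and at most $k+1\le N$ points if $\tau=1$. Every solution is carried by this set. The values of $\varphi$ on it are linearly independent, since their divided differences approach $\varphi_0,\varphi_1,\varphi_2/2,\dots$ This proves (i). Lemma~\ref{lem-moments} then gives (iii).

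Let $n$ be the number of spikes of $m$. Suppose that $n<k$ along a subsequence. Choose a monic polynomial $P$ of degree $k-1$ which vanishes on the support of $m$ and whose roots tend to $0$. By Lemma~\ref{lem-moments},
\[
h_{k-1}(m_0)\le\int P^2\dd(m_0-m)\longrightarrow\beta_{2k-2},
\]
which contradicts \eqref{eq-beta}. Hence $n=k$ if $\tau<1$, and $n\in\{k,k+1\}$ if $\tau=1$.

For $j\le k$, we have $n\ge j$ and $\lim\lambda_j(m_0)>1$, so (ii) holds. For $j>k$, we have $\lim\lambda_j(m_0)\le1$, and $n<j$ except possibly when $j=k+1$ and $\tau=1$. In that case $\lambda_j(m_0)\to1$, so neither condition of (ii) is met. Thus (i)--(iii) hold for large indices, a contradiction.
\end{proof}

\subsection{Sharpness of the Hypotheses}

\paragraph{The noise level.} Let $m_0$ have $N$ spikes in $[-r,r]$, and let $\sigma>0$ be a bound on $\|w\|$. With $\lambda=\sigma/r$, the BLASSO returns $N$ spikes as soon as
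\[
\sigma\le(1-\eps)\,r\,h_{N-1}(m_0)/\kappa_N .
\]
On the other hand, let $m'$ be the $(N-1)$-point Gauss rule of $m_0$. Formula \eqref{eq-newton}, applied to $\varphi$ at the doubled nodes of $m'$, gives
\[
\|\Phi(m_0-m')\|\le\frac{\|\varphi_{2N-2}\|}{(2N-2)!}\,h_{N-1}(m_0).
\]
When $\sigma$ exceeds the right-hand side, the data $\Phi m_0$ could come from $N-1$ spikes. The two noise levels differ by a factor which does not depend on $m_0$.

\paragraph{The growth of the spectrum.} The next theorem shows that $S(\xi)/\xi$ cannot be replaced in $\LP{N}$ by $S(\xi)/\xi^{\gamma}$ for any $\gamma>1$. It is proved in Appendix~\ref{app-sharp}.

\begin{thm}\label{thm-sharp}
Let $X=\RR$ and $S(\xi)=|\xi|^\gamma\,\mathbf 1_{\{|\xi|<1\}}$.
\begin{itemize}
\item[(a)] If $\gamma>1$, then for all large $N$ we have $\sup\eta_N>1$, and the conclusion of Theorem~\ref{thm-main} is false.
\item[(b)] If $0<\gamma<1$, then $\inf\eta_N<-1$ for all large $N$.
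\end{itemize}
\end{thm}

\begin{rem}\label{rem-signed}
Suppose that $\LP{N}$ holds and that $\eta_k>-1$ for all $k\le N$. In the proof of Theorem~\ref{thm-main} we then have $\Phi^*p>-1$, so the theorem also holds for the BLASSO over signed measures. By part (b), this extra bound does not follow from $\LP{N}$. We expect it to hold when $S$ is non-increasing, but we have no proof.
\end{rem}

\paragraph{The diameter of the source.} For spikes at arbitrary positions $x_i$, let $\eta_V=\Phi^*p$, where $p$ has least norm under the constraints $\eta_V(x_i)=1$ and $\eta_V'(x_i)=0$. The inequality $\eta_V\le1$ is necessary for a smooth recovery of the support at low noise \cite[Theorem 1]{Duval}. It can fail for spread-out sources (Appendix~\ref{app-spread}).

\begin{prop}\label{prop-spread}
For all large even $N$, there are $N$ distinct points of $\TT$ such that $\sup\eta_V>1$ for the ideal low-pass filter with cutoff frequency $N+1$.
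\end{prop}

\section{Non-Degeneracy of the Precertificates}\label{sec-nondeg}

This section proves Theorem~\ref{thm-nondeg}. We replace the symmetric form defined by $K$ with the skew-symmetric form defined by a primitive of $K$. On a list of odd length, this form has a null vector. If $\eta_N$ touched $1$ once too often, that vector would have zero mass, and the low-pass hypothesis forbids this.

A skew-symmetric matrix already appears in the proof of the local inequality in \cite{DDP}. Our argument on $\RR$ is an instance of the classical positive commutator method \cite{Putnam}. Pfaffians of a different class of odd kernels are studied in \cite{Johnson}.

\subsection{A Skew-Symmetric Form}

Define the odd function
\[
F(x)=2\int_{\xi>0}\omega(\xi)\sin(x\xi)\dd\xi .
\]
Then $F'=K-s_0$, where $s_0=0$ on $\RR$ and $s_0=S(0)$ on $\TT$. In particular $F$ is of class $C^{4N+3}$. Let $Z$ be a list of $2N+1$ points of $X$. For $\alpha,\nu\in\Dd_Z$ we set
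\[
(F*\nu)(x)=\nu\big(F(x-\cdot)\big),\qquad A(\alpha,\nu)=\alpha(F*\nu),\qquad\hat\nu(\xi)=\nu(e^{-\imath\xi\cdot}).
\]
Since $F$ is odd, $A$ is skew-symmetric.

\begin{lem}\label{lem-key}
Assume $\LP{N}$. If $\nu\in\Dd_Z$ satisfies $\nu(1)=0$ and $F*\nu$ vanishes on $Z$, then $\nu=0$.
\end{lem}

\begin{proof}[Proof for $X=\RR$]
The function $\omega$ is non-increasing and tends to $0$ at infinity. So there is a positive measure $\Lambda$ on $(0,\infty)$ with $\Lambda((\xi,\infty))=\omega(\xi)$ for almost every $\xi$. Its support contains an interval, by strict monotonicity. Fubini's theorem gives
\begin{equation}\label{eq-levy}
xF(x)=2\int\big(1-\cos(xu)\big)\dd\Lambda(u).
\end{equation}
It also gives $\int u^j\dd\Lambda=j\int_0^\infty\xi^{j-2}S\dd\xi<\infty$ for $2\le j\le4N+4$. Hence \eqref{eq-levy} may be differentiated $4N$ times under the integral sign.

By the Leibniz rule, the functional $x\nu:f\mapsto\nu(xf)$ belongs to $\Dd_Z$, so $A(x\nu,\nu)=0$. Apply $\nu$ in both variables to $(x-x')F(x-x')$. On the one hand, the result is
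\[
A(x\nu,\nu)-A(\nu,x\nu)=2A(x\nu,\nu)=0 .
\]
On the other hand, by \eqref{eq-levy}, it is
\[
2\int\big(\nu(1)^2-|\hat\nu(u)|^2\big)\dd\Lambda(u)=-2\int|\hat\nu|^2\dd\Lambda .
\]
The entire function $\hat\nu$ thus vanishes on an interval, and $\nu=0$.
\end{proof}

On the torus one cannot multiply by $x$. We multiply by a cotangent instead, and place its pole at an additional zero of $F*\nu$.

\begin{proof}[Proof for $X=\TT$]
The real function $f=F*\nu$ is of class $C^{2N+3}$. Its Fourier coefficients are $c_n=-\imath\,\omega(n)\hat\nu(n)$ for $n\ge1$. As $f$ vanishes on $Z$, the quotient
\[
f(x)\Big/\prod_{j=1}^{2N+1}\sin\frac{x-z_j}2
\]
extends continuously to $\RR$. It changes sign under $x\mapsto x+2\pi$, because $2N+1$ is odd. So it has a zero $z$, which means that $f$ vanishes on the longer list $(Z,z)$. The lemma is invariant under translation, so we may assume $z=0$.

The periodic functions
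\[
u(x)=\frac{f(x)}{e^{\imath x}-1},\qquad v(x)=f(x)\cot\frac x2=\imath\,(e^{\imath x}+1)\,u(x)
\]
are of class $C^{2N+2}$, and $v$ vanishes on $Z$. Their Fourier coefficients satisfy
\[
c_n=u_{n-1}-u_n,\qquad u_n=\sum_{j>n}c_j,\qquad v_n=\imath\,(u_{n-1}+u_n).
\]
Let $L=\sup\{n\,;\,\omega(n)>0\}\in[N,\infty]$. If $L$ is finite, then $u_n=0$ for $n\ge L$, and $v_n=0$ for $n>L$. The Fourier series of $v$ converges in $C^{2N}$, and $\hat\nu(0)=0$. Therefore
\[
0=\tfrac12\,\nu(v)=\mathrm{Re}\sum_{n\ge1}v_n\overline{\hat\nu(n)}=\sum_{n=1}^{L}\frac{|u_{n-1}|^2-|u_n|^2}{\omega(n)} .
\]
The sum of the first $M$ terms on the right equals
\[
\frac{|u_0|^2}{\omega(1)}+\sum_{n=1}^{M-1}\Big(\frac1{\omega(n+1)}-\frac1{\omega(n)}\Big)|u_n|^2-\frac{|u_M|^2}{\omega(M)} .
\]
The last term is zero if $M=L<\infty$. If $L=\infty$, it tends to zero as $M\to\infty$. Indeed $\hat\nu(j)=O(j^{2N})$, and by the Cauchy--Schwarz inequality
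\[
|u_M|^2\le\sum_{j>M}\frac{\omega(j)}{j^2}\ \sum_{j>M}j^2\omega(j)|\hat\nu(j)|^2\le\omega(M)\sum_{j>M}j\,S(j)|\hat\nu(j)|^2 .
\]
All the other coefficients are positive by $\LP{N}$. Hence $u_n=0$ for all $n\ge0$, and $\hat\nu(n)=0$ for $|n|\le N$. So $\nu$ annihilates the trigonometric polynomials of degree at most $N$. These interpolate arbitrary Hermite data at $2N+1$ points, whence $\nu=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-nondeg}}

Let $c=s_0\beta_{N,0}$. Since only even indices $\ell\le2N-2$ occur in $p_N$,
\[
\eta_N=\sum_\ell\frac{\beta_{N,\ell}}{\ell!}K^{(\ell)}=c+\sum_\ell\frac{\beta_{N,\ell}}{\ell!}F^{(\ell+1)}=c+F*\alpha,
\]
where $\alpha$ is a combination of derivatives at $0$ of order at most $2N-1$.

We claim that $c<1$. On $\RR$ we have $c=0$. On $\TT$, the nonzero polynomial $B_N$ has degree at most $2N-2$, so it does not vanish at all of $\pm1,\dots,\pm N$. Its reproducing property gives
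\[
B_N(0)=\sum_\xi B_N(\xi)^2S(\xi)>S(0)B_N(0)^2,
\]
hence $c=S(0)B_N(0)<1$.

Now let $x\in X$, and let $Z=(0,\dots,0,x)$, where $0$ is written $2N$ times. Then $\alpha\in\Dd_Z$. Suppose that $1-\eta_N$ vanishes on $Z$. The form $A$ is skew-symmetric and $\Dd_Z$ has odd dimension, so there is $\nu\ne0$ in $\Dd_Z$ with $A(\cdot,\nu)=0$. In other words, $F*\nu$ vanishes on $Z$. Moreover
\[
0=A(\nu,\alpha)=\nu(\eta_N-c)=(1-c)\,\nu(1),
\]
so $\nu(1)=0$. This contradicts Lemma~\ref{lem-key}.

Taking $x\ne0$ shows that $1-\eta_N$ has no zero outside the origin. Taking $x=0$ shows that its zero at the origin has order exactly $2N$. Therefore $1-\eta_N$ has a constant sign on $X\setminus\{0\}$. This sign is positive, because the function tends to $1$ at infinity on $\RR$, and has mean $1-c>0$ on $\TT$. \qed

\section{Building a Candidate Solution}\label{sec-candidate}

We work along the sequence of Step 1 in Section~\ref{sec-main}.

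\begin{prop}\label{prop-candidate}
There are positive measures $\tilde m$, with $k$ spikes tending to $0$, such that $\Phi(m_0-\tilde m)\to p_{k,\tau}$ in $\Hh$.
\end{prop}

\begin{proof}
If $k=0$, take $\tilde m=0$, since $\Phi m_0\to\bar h_0\varphi_0=p_{0,\tau}$. Assume $k\ge1$, and define two linear forms on polynomials,
\[
b(P)=\sum_{\ell\le2k}\beta_\ell\,\frac{P^{(\ell)}(0)}{\ell!},\qquad\Ll(P)=\int P\dd m_0-b(P).
\]
As $h_{k-1}(m_0)>0$, the monic orthogonal polynomials $\pi_0,\dots,\pi_k$ of $m_0$ are well defined. Their roots lie in $[-r,r]$, so $\pi_\ell\to x^\ell$ coefficientwise.

Let $P$ have degree less than $k$, with $\int P^2\dd m_0=1$. Write
\[
P=\sum_{\ell<k}c_\ell\,h_\ell(m_0)^{-1/2}\pi_\ell,\qquad\sum_\ell c_\ell^2=1 .
\]
By \eqref{eq-beta}, $P=c_{k-1}\bar h_{k-1}^{-1/2}x^{k-1}+o(1)$ coefficientwise and uniformly in $P$, with the convention $1/\infty=0$. Since $\beta_{2k-1}=0$, we get
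\[
\Ll(P^2)\ge1-\frac{\max(0,\beta_{2k-2})}{\bar h_{k-1}}+o(1),\qquad|\Ll(xP^2)|\le r+o(1).
\]
By \eqref{eq-beta}, the first quantity is bounded below by a positive constant. So $\Ll$ has a $k$-point Gauss rule, which we call $\tilde m$. Each of its nodes equals $\Ll(xP^2)/\Ll(P^2)$, where $P$ is the corresponding Lagrange polynomial. Hence the nodes tend to $0$.

Let $Q$ be the monic polynomial whose roots are these nodes. It satisfies $\Ll(Q^2)\le\Ll(\pi_k^2)$, and therefore
\[
h_k(m_0)\le\int Q^2\dd m_0\le h_k(m_0)+b(Q^2-\pi_k^2).
\]
Both $Q$ and $\pi_k$ tend to $x^k$, so $\int Q^2\dd m_0\to\bar h_k=\beta_{2k}$.

Let $Z$ list each node twice. By \eqref{eq-newton}, $\varphi(x)=H(x)+Q(x)^2\varphi[Z,x]$, where the $\Hh$-valued polynomial $H$ has degree less than $2k$ and tends to the Taylor polynomial of $\varphi$ at $0$. The measure $m_0-\tilde m$ agrees with $b$ up to degree $2k-1$. Thus
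\[
\Phi(m_0-\tilde m)=b(H)+\int Q(x)^2\varphi[Z,x]\dd m_0(x)\longrightarrow\sum_{\ell\le2k}\beta_\ell\frac{\varphi_\ell}{\ell!}=p_{k,\tau}.\qedhere
\]
\end{proof}

\section{Convergence of the Certificates}\label{sec-conv}

We first transfer Theorem~\ref{thm-nondeg} to nearby functions, as in \cite[Theorem 1]{DDP}.

\begin{lem}\label{lem-stab}
Let $0\le n\le N$ and $\theta\in[0,1)$, with $\theta=0$ if $n=N$. Let $q\to p_{n,\theta}$ in $\Hh$, and set $g=1-\Phi^*q$. For large indices the following holds.
\begin{itemize}
\item[(a)] If $g\ge0$, then $g$ has at most $n$ zeros, and they tend to $0$.
\item[(b)] If $g$ and $g'$ vanish at $n$ distinct points tending to $0$, then $g\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
The function $g$ converges uniformly, together with its first $2N$ derivatives, to
\[
\bar g=(1-\theta)(1-\eta_n)+\theta(1-\eta_{n+1}),
\]
where the second term is absent if $n=N$. By Theorem~\ref{thm-nondeg}, $\bar g^{(2n)}(0)>0$, and $\bar g$ is bounded below by a positive constant outside any neighborhood of $0$. So for every small $\delta>0$ we eventually have $g^{(2n)}>0$ on $[-\delta,\delta]$ and $g>0$ outside $(-\delta,\delta)$.

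In case (a) all zeros are at least double. If there were $n+1$ of them, Rolle's theorem would give a zero of $g^{(2n)}$ in $[-\delta,\delta]$. In case (b), let $Z$ list the $n$ points twice. Then \eqref{eq-newton} gives $g(x)=g[Z,x]\,W_{2n}(x)\ge0$ on $[-\delta,\delta]$.
\end{proof}

\begin{prop}\label{prop-conv}
All the solutions of $\Pp_1(\Phi m_0+w)$ have the same residual $p$, and $p\to p_{k,\tau}$ in $\Hh$.
\end{prop}

\begin{proof}
Let $m,m'$ be solutions for data $y,y'$, with residuals $p,p'$. By \eqref{eq-opt},
\[
\langle p-p',\Phi(m-m')\rangle=\int(1-\Phi^*p')\dd m+\int(1-\Phi^*p)\dd m'\ge0 .
\]
Since $\Phi(m-m')=(y-y')-(p-p')$, it follows that
\begin{equation}\label{eq-lip}
\|p-p'\|\le\|y-y'\| .
\end{equation}
In particular the residual is unique.

Take $\theta=\tau$ if $\tau<1$, and any $\theta\in[0,1)$ if $\tau=1$. Let $\tilde m$ be given by Proposition~\ref{prop-candidate}, and let $Z=(z_1,\dots,z_{2k})$ list each of its spikes twice. The function $1-\Phi^*q$ vanishes on $Z$ if and only if
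\[
\langle q,\varphi(z_1)\rangle=1,\qquad\langle q,\varphi[z_1,\dots,z_{\ell+1}]\rangle=0\quad(1\le\ell<2k),
\]
there being no condition when $k=0$. These divided differences tend to the independent vectors $\varphi_\ell/\ell!$, and $p_{k,\theta}$ solves the limit equations. So there are solutions $q\to p_{k,\theta}$.

By Lemma~\ref{lem-stab}(b) and \eqref{eq-opt}, $\tilde m$ solves $\Pp_1(y')$ for $y'=\Phi\tilde m+q$, with residual $q$. For $y=\Phi m_0+w$ we have $y-y'\to p_{k,\tau}-p_{k,\theta}$. Hence \eqref{eq-lip} yields
\[
\limsup\|p-p_{k,\tau}\|\le2\,\|p_{k,\tau}-p_{k,\theta}\| .
\]
This concludes the proof if $\tau<1$. If $\tau=1$, let $\theta\to1$.
\end{proof}

The mass of $m_0$ may be unbounded along the sequence, so the convergence of the moments requires an argument.

\begin{lem}\label{lem-moments}
Suppose that the solution $m$ has at most $N$ spikes, all tending to $0$. Then $\int x^\ell\dd(m_0-m)\to\beta_\ell$ for $0\le\ell\le2N$.
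\end{lem}

\begin{proof}
Let $Z$ list each spike of $m$ twice, and complete it to length $2N$ with copies of $0$. Then $W_{2N}\ge0$, and $W_{2N}$ vanishes on the support of $m$. Integrating \eqref{eq-newton} gives
\[
p-w=\Phi(m_0-m)=\sum_{\ell=0}^{2N}\Big(\int W_\ell\dd(m_0-m)\Big)\,e_\ell .
\]
Here $e_\ell=\varphi[z_1,\dots,z_{\ell+1}]$ for $\ell<2N$, and $e_{2N}$ is the average of $\varphi[Z,\cdot]$ for the positive measure $W_{2N}m_0$. If that measure is zero, we take $e_{2N}=\varphi_{2N}/(2N)!$.

The vectors $e_\ell$ tend to the independent vectors $\varphi_\ell/\ell!$, and $p-w\to p_{k,\tau}$. Hence $\int W_\ell\dd(m_0-m)\to\beta_\ell$. The result follows, since the basis $(W_\ell)$ tends to the monomial basis.
\end{proof}

\section{Conclusion}

For clusters of positive spikes, the non-degeneracy condition of \cite{DDP}, in its one-sided form, is a consequence of the filter being low-pass. The spectrum may even grow, and linear growth is the critical rate. For all such filters, the nonnegative BLASSO reveals the spikes of an unresolved source one at a time, and it finds their number at a noise level within a constant of the best possible. Two questions remain: the bound $\eta_N>-1$ for non-increasing spectra, and explicit values for the constant $r$ of Theorem~\ref{thm-main}.

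\appendix
\section{Proofs of the Remaining Results of Section~\ref{sec-results}}

\subsection{Proof of Proposition~\ref{prop-pair}}\label{app-pair}

The correlation function is $x\mapsto K(|x|)$, where the spectrum of the one-dimensional kernel $K$ is a marginal of $S$. This marginal is non-increasing on $(0,\infty)$ and satisfies $\LP{2}$. Write $\eta_2=aK+bK''$, with $a=\beta_{2,0}>0$ and $b=\kappa_2/2>0$.

The function $(a+b\,\partial_1^2)K(|x|)$ equals $\eta_2$ on the first axis and is even in $x_2$. So it satisfies all the constraints. It also lies in the span of their representers, hence it equals $\eta$. At $x=(s\cos\vartheta,s\sin\vartheta)$, with $s>0$,
\[
\eta(x)=\cos^2\vartheta\ \eta_2(s)+\sin^2\vartheta\,\big(aK(s)+bK'(s)/s\big).
\]

For $v\ge0$ we have $\sin v\le\int_0^v\frac{\sin u}u\dd u$. Indeed, the integrand decreases on $[0,\pi]$, and the integral exceeds $1$ for $v\ge\pi$. Since $K$ is a positive mixture of the functions $s\mapsto\sin(us)/(us)$, this gives $K(s)\le\frac1s\int_0^sK$. Therefore
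\[
aK(s)+bK'(s)/s\le\frac1s\int_0^s\eta_2,
\]
and Theorem~\ref{thm-nondeg} yields $\eta(x)<1$.

Finally, $\partial_1^4\eta(0)=\eta_2^{(4)}(0)<0$, and $\partial_1^2\partial_2\eta(0)=0$ by parity. Using $\eta_2''(0)=0$,
\[
\partial_2^2\eta(0)=aK''(0)+\tfrac b3K^{(4)}(0)=-\tfrac{2b}3K^{(4)}(0)<0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm-sharp}}\label{app-sharp}

We zoom in on $1-\eta_N$ near $x=2N$ by means of its Laplace transform.

\paragraph{An exact formula.} Let $\theta=(\gamma+1)/2$, and write $B_N(\xi)=R(\xi^2)$ with $\deg R\le N-1$. The constraints read $\int_0^1R(u)u^{j+\theta-1}\dd u=\delta_{j,0}$ for $0\le j<N$, and
\[
1-\eta_N(x)=\int_0^1R(u)\big(1-\cos(x\sqrt u)\big)u^{\theta-1}\dd u .
\]
So $R$ is a Jacobi polynomial for the weight $u^\theta$. By Rodrigues' formula, $R(u)u^\theta$ is proportional to the derivative of order $N-1$ of $u^{N-1+\theta}(1-u)^{N-1}$. For $s>0$, let $G(s)=\int_0^\infty e^{-sx}(1-\eta_N(x))\dd x$. Integrating by parts $N-1$ times,
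\begin{equation}\label{eq-laplace}
sG(s)=\int_0^1\frac{R(u)u^\theta}{s^2+u}\dd u=\frac{\Gamma(N+\theta)}{\Gamma(N)\Gamma(\theta)}\int_0^1\Big(\frac{u(1-u)}{s^2+u}\Big)^N\frac{u^{\theta-1}}{1-u}\dd u .
\end{equation}
The constant is determined by the fact that $sG(s)\to1$ as $s\to0$.

\paragraph{Asymptotics.} Fix $\sigma>0$, take $s=\sigma N^{-1/3}$, and substitute $u=sv$. The last integral in \eqref{eq-laplace} becomes
\[
s^\theta\int_0^{1/s}e^{-Ns\psi_s(v)}\frac{v^{\theta-1}}{1-sv}\dd v,\qquad\psi_s(v)=\frac1s\log\frac{1+s/v}{1-sv}.
\]
The function $\psi_s$ is convex, and it tends to $v+1/v$ locally uniformly with its derivatives. Its minimum is $2\,\mathrm{arcsinh}(s)/s$, attained at $v=\sqrt{1+s^2}-s$. We apply Laplace's method with the large parameter $Ns$. The tails are controlled by convexity and by the bound $(1-sv)^{-1}\le e^{s\psi_s(v)}$. The expression above is thus equivalent to
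\[
s^\theta\sqrt{\pi/(Ns)}\ e^{-2N\,\mathrm{arcsinh}(s)},\qquad\text{where}\quad2N\,\mathrm{arcsinh}(s)=2Ns-\sigma^3/3+o(1).
\]
Define
\[
f_N(t)=\pi^{-1/2}\,\Gamma(\theta)\,N^{-\gamma/3}\,(1-\eta_N)(2N+N^{1/3}t)
\]
when $2N+N^{1/3}t>0$, and $f_N(t)=0$ otherwise. We have shown that, for all $\sigma>0$,
\begin{equation}\label{eq-limit}
\int_\RR e^{-\sigma t}f_N(t)\dd t\longrightarrow T(\sigma):=\sigma^{\gamma/2-1}e^{\sigma^3/3}.
\end{equation}

\paragraph{Proof of (b).} Here $f_N\ge0$, by Theorem~\ref{thm-nondeg}. If $\eta_N\ge-1$ along a subsequence, then $\|f_N\|_\infty\to0$ along it. For every $M>0$, splitting the integral at $-M$ gives
\[
\int e^{-t}f_N\dd t\le e^{-M}\int e^{-2t}f_N\dd t+e^M\|f_N\|_\infty .
\]
So $T(1)\le e^{-M}T(2)$ for every $M$, which is absurd.

\paragraph{Proof of (a).} Suppose that $f_N\ge0$ along a subsequence. By \eqref{eq-limit}, the measures $f_N\dd t$ have a vague limit point, which is a positive measure. Its Laplace transform at $\sigma>0$ is $T(\sigma)$, the tails being controlled by \eqref{eq-limit} at $\sigma/2$ and $2\sigma$. This identity extends analytically to $\mathrm{Re}\,\sigma>0$, where $T$ has Gaussian decay on vertical lines. By Fourier inversion, the limit measure has the density
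\[
f(t)=\frac1{2\pi\imath}\int_{\mathrm{Re}\,\sigma=1}e^{\sigma t}\,T(\sigma)\dd\sigma\ \ge0 .
\]
This function is analytic and not identically zero, and each of its derivatives is $O(e^t)$.

The relation $(\sigma T)'=(\sigma^3+\gamma/2)T$ means that $f'''+tf'+\frac\gamma2f=0$. Multiplying by $2f$ and integrating from $-\infty$, we obtain
\[
2ff''-(f')^2+tf^2=(1-\gamma)\int_{-\infty}^tf^2<0 .
\]
At a zero of $f$ we would have $f'=0$, and the left-hand side would vanish. So $f=g^2$ with $g$ smooth and positive, and the inequality becomes $4g''+tg<0$. In particular $g''+g<0$ for $t\ge4$. This contradicts
\[
\int_4^{4+\pi}(g''+g)(t)\sin(t-4)\dd t=g(4)+g(4+\pi)>0 .
\]
Hence $\sup\eta_N>1$ for all large $N$.

It remains to see that the conclusion of Theorem~\ref{thm-main} would force $\eta_N\le1$; compare \cite[Theorem 3]{DDP}. That conclusion implies Corollary~\ref{cor-gauss}. Apply it to a measure $\rho$ with $N$ spikes, with $w=0$, $\lambda=t^{2N}$ and $t\to0$. Then $|(a,z)-(a_0,z_0)|=O(t)$, so $\int x^{2N}\dd(m_0-m)=O(t^{2N+1})$. By Taylor's formula and (iii), the residuals have a limit point $\bar p$ in the span of $\varphi_0,\dots,\varphi_{2N-1}$. The certificates touch $1$ at $N$ points tending to $0$, so by Rolle's theorem $1-\Phi^*\bar p$ vanishes to order at least $2N$ at the origin. Thus $\bar p=p_N$, and \eqref{eq-opt} gives $\eta_N\le1$. \qed

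\subsection{Proof of Proposition~\ref{prop-spread}}\label{app-spread}

Let $V(x)=\prod_{i=1}^N(1-\cos(x-x_i))$. For distinct points, $1-\eta_V=VU$, where $U$ is the trigonometric polynomial of degree at most $1$ which minimizes $\|1-VU\|_{L^2}$. This minimizer depends continuously on the points, distinct or not. It therefore suffices to find points, possibly repeated, for which $U$ takes a negative value.

Write $N=2n+2$. Take $n$ points at $0$, $n$ points at $\pi$, and the two points $\pm\arccos(n^{-1/2})$. With $z=\sqrt n\cos x$, the function $V$ is proportional to $(1-z^2/n)^n(z-1)^2$. Let $\mu_1$ and $\mu_2$ be the means of $z$ for the probability measures proportional to $V\dd x$ and $V^2\dd x$, and let $v$ be its variance for the second one. The normal equations show that $U$ is a positive multiple of
\[
v+(\mu_1-\mu_2)(z-\mu_2).
\]
As $n\to\infty$, the two laws of $z$ converge, with their moments, to the densities proportional to $(z-1)^2e^{-z^2}$ and $(z-1)^4e^{-2z^2}$. So $\mu_1\to-2/3$, $\mu_2\to-28/43$, and $v$ stays bounded. The two limits differ and $z$ ranges over $[-\sqrt n,\sqrt n]$, so $U$ takes negative values for large $n$. \qed

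\end{document}
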